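# On Uniform Recoverability via $\ell_1$-Minimization: The Order of Recoverable Sparsity for iid Matrices of Finite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

A basic theorem of compressive sensing states that an $m\times n$ standard normal matrix lets $\ell_1$-minimization recover all signals of sparsity up to the order $m/(1+\log(n/m))$, with or without prior information. For other entry distributions, the known results are mainly sufficient moment conditions and specially built counterexamples.

We determine the order of recoverable sparsity for every iid matrix whose entries have finite, nonzero variance, and for all $m<n$. We give an explicit number $F$, computed from the entry law and the dimensions, such that one plus the largest recoverable sparsity is of order $1+F^2$ in probability. The mean is arbitrary, and the constants depend on the law only through the ratio of its mean absolute deviation to its standard deviation. We also obtain (a) a tail condition that is necessary and sufficient for the Gaussian order, when that order tends to infinity; and (b) the exact asymptotic constant for a fixed symmetric law with a power tail of index $\alpha>2$, when $n^{1/\alpha}\ll m\ll n^{2/\alpha}/\log n$.

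**Key words.** Compressive sensing, $\ell_1$-minimization, non-RIP analysis, heavy tails, prior information, uniform recoverability.

## 1 Introduction

### 1.1 How Many Nonzeros Can a Random Matrix Recover?

Let $A\in\mathbb R^{m\times n}$ with $m<n$, and let a signal $\bar x$ lie in a known set $\Omega\subset\mathbb R^n$. Decoding by $\ell_1$-minimization succeeds when

$$\arg\min_{x\in\Omega}\{\|x\|_0: Ax=A\bar x\}=\{\bar x\}=\arg\min_{x\in\Omega}\{\|x\|_1: Ax=A\bar x\}.\tag{1}$$

Let $K(A)$ be the largest $k$ such that (1) holds with $\Omega=\mathbb R^n$ whenever $\|\bar x\|_0\le k$. Throughout, we write

$$q=1+\log(n/m).$$

Zhang [20, Theorem 2] showed that for a standard normal $A$, with high probability, (1) holds for every $\Omega$ once $\|\bar x\|_0<cm/q$. This extends a result of Candès and Tao [3]. The proof rests on the inequality $\|v\|_1\ge c\sqrt{m/q}\,\|v\|_2$ on the null space of $A$, due to Kashin, Garnaev and Gluskin [9, 11].

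Zhang also argued, from a limit theorem for random determinants, that a wide class of entry laws should share the same asymptotic behavior whatever their means. He called this property *uniform recoverability*. It leads to two questions. Which laws attain the order $m/q$? What order do the others attain?

### 1.2 Current Theory for Non-Gaussian Matrices

No matrix can exceed the order $m/q$ [7]. Subexponential entries attain it [6]. Lecué and Mendelson [12] showed that about $\log n$ moments of subgaussian growth suffice (see also [4]), and Abdalla and Kümmerle [1] reduced this to $\log(en/k)$ moments for sparsity $k$.

In the other direction, Lecué and Mendelson [12, Theorem C′] constructed a law with $p$ subgaussian moments for which $K(A)=0$ with probability at least $1/2$ when $m\le c\sqrt p\,(n/\log n)^{1/p}$. Related counterexamples appear in [8, 17]. These results concern the worst member of a class of distributions. They do not give $K(A)$ for a prescribed law.

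For one fixed signal and proportional dimensions, the phase transition is known to be universal under moment assumptions [2, 18]. For Gaussian matrices, lower bounds on $K(A)$ with explicit constants are given in [5, 19].

### 1.3 Contributions of this Paper

We answer both questions for iid entries of finite variance.

1. Theorem 1 replaces $m/q$ in Zhang's theorem by an explicit quantity $F^2$ attached to the law, and proves a matching upper bound on $K(A)$. Both bounds hold for the same law and the same $m$ and $n$.
2. Theorem 2 characterizes the laws that attain the Gaussian order when $m/q\to\infty$.
3. Theorem 3 finds $K(A)$ up to a factor $1+o(1)$ for symmetric power tails of index $\alpha>2$, in the range $n^{1/\alpha}\ll m\ll n^{2/\alpha}/\log n$.

The lower bound applies Mendelson's small-ball method [16], used for sparse recovery in [4, 12], after a rescaling of the rows by their largest entries. As Zhang stresses, row operations do not affect exact recovery.

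The upper bound is the main work. It builds on two earlier ideas. Large entries can place a large cross-polytope inside the symmetric convex hull of the columns [12], and that hull contains deterministic bodies associated with the law of a column [10, 14]. The new ingredients are an approximate inverse for rows with large entries of very different sizes (Lemma 4) and a product density for the remaining rows (Lemma 6).

### 1.4 Notation and Organization

The entries of $A$ are iid copies of $\xi$. We scale $\xi$ to have variance one and assume

$$\zeta=\xi-\mu,\qquad \mu=\mathbf E\xi,\qquad \mathbf E\zeta^2=1,\qquad \mathbf E|\zeta|\ge\kappa>0.\tag{2}$$

Every nonconstant law of finite variance satisfies (2) after scaling, for some $\kappa$. The law may depend on $m$ and $n$. Unless stated otherwise, positive constants $c,C$ depend only on $\kappa$ and may change from line to line.

We write $\mathcal N(A)$ for the null space, $v_S$ for the restriction of $v$ to an index set $S$, and $x(k)$ for a best $k$-term approximation of $x$. The $\varepsilon_i$ are independent random signs.

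Section 2 defines $F$. Section 3 states and proves the two-sided result. Section 4 treats uniform recoverability, and Section 5 concludes.

## 2 The Scale of Recovery

### 2.1 Preliminaries

We use five known facts.

**(P1)** [20, Propositions 1 and 2]. If $2\sqrt{\|\bar x\|_0}\,\|v\|_2<\|v\|_1$ for all nonzero $v\in\mathcal N(A)$, then (1) holds for every $\Omega\ni\bar x$. Moreover, $K(A)\ge k$ if and only if $\|v_S\|_1<\|v_{S^c}\|_1$ for all nonzero $v\in\mathcal N(A)$ and all $|S|=k$. In particular, $K(A)\le m$.

**(P2)** If $Y_j$ are iid and $\mathbf E|Y_1-\mathbf EY_1|\ge a$, then
$$\mathbf E\Big|\sum_j v_jY_j+\beta\Big|\ge a\|v\|_2/3\quad\text{for all }v,\beta.$$
Indeed, by symmetrization and Jensen's inequality, twice the left side is at least $a\,\mathbf E|\sum v_j\varepsilon_j|$. Khintchine's inequality bounds this below by $a\|v\|_2/\sqrt2$.

**(P3)** (Symmetrization and contraction [13, Lemma 6.3 and Theorem 4.12].) Let $(z_i,h_i)$ be independent pairs, where $z_i$ is a random function on an index set and $h_i$ is a 1-Lipschitz function with $h_i(0)=0$. Then
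$$\mathbf E\sup\Big|\sum_i\big(h_i(z_i)-\mathbf Eh_i(z_i)\big)\Big|\le4\,\mathbf E\sup\Big|\sum_i\varepsilon_iz_i\Big|.$$

**(P4)** (Talagrand's inequality; see [15].) Let $X_1,\dots,X_m$ be iid, and let $\Delta=\sup_\psi|\sum_i(\psi(X_i)-\mathbf E\psi(X_i))|$ over a separable class with $0\le\psi\le R$ and $m\mathbf E\psi^2\le s^2$. Then, with an absolute constant $c$,
$$\mathbf P(\Delta\ge2\mathbf E\Delta+x)\le\exp\big(-c\min\{x^2/s^2,\ x/R\}\big).$$

**(P5)** (Bernstein's maximal inequality.) Let each of $Z_1,\dots,Z_n$ be a sum of independent centered variables bounded by $R$, with $\mathbf EZ_j^2\le s^2$. Then $\mathbf E\max_j|Z_j|\le C(s\sqrt{\log n}+R\log n)$, with an absolute constant $C$.

### 2.2 Definition of $F$

Let $\zeta_1,\dots,\zeta_n$ be independent copies of $\zeta$, and put

$$T=\max_{j\le n}|\zeta_j|,\qquad \theta=\min\{t\ge1:\mathbf P(|\zeta|>t)\le(mn)^{-1/2}\},$$

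$$\varphi(s)=\mathbf E\cosh\big(s\min(|\zeta|,\theta)\big)-1 .$$

For $t>0$ define

$$U(t)=m\,\mathbf E\frac1{\max(T,t)},\qquad V(t)=\frac{q}{t\,\varphi(q/t)}.\tag{3}$$

Thus $U$ describes the largest entry of a row, while $V$ describes the more frequent entries. Both are positive and continuous. The function $U$ is nonincreasing and tends to $0$, and $V$ increases strictly from $0$ to $\infty$. Hence they meet at a unique point $\tau$, and we set

$$F=U(\tau)=V(\tau).\tag{4}$$

For every $t>0$, the number $F$ lies between $U(t)$ and $V(t)$.

By Chebyshev's inequality, $\theta\le(mn)^{1/4}$. We will also use

$$\theta>1\ \Longrightarrow\ \mathbf P(|\zeta|\ge\theta)\ge(mn)^{-1/2},\tag{5}$$

$$\frac1{\max(T,t)}=\int_t^\infty\mathbf 1\{T\le x\}\,\frac{dx}{x^2}.\tag{6}$$

**Lemma 1.** *We have $cFq\le\tau\le m/F$ and $c\,m^2/n\le F^2\le Cm/q$.*

*Proof.* By the Paley–Zygmund inequality, $\mathbf P(|\zeta|\ge\kappa/2)\ge\kappa^2/4$. Hence $\varphi(s)\ge cs^2$, and $F=V(\tau)\le\tau/(cq)$. Also $F=U(\tau)\le m/\tau$. Multiplying these gives $F^2\le Cm/q$.

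Now take $t=2\sqrt n$. Then $\mathbf P(T>t)\le1/4$, so $U(t)\ge3m/(8\sqrt n)$. Further, $q\theta/t\le(q/2)e^{(1-q)/4}\le1$. Since $\cosh x-1\le x^2$ on $[0,1]$, we get $V(t)\ge t/q\ge2m/\sqrt n$. $\square$

## 3 Recoverability and Stability

### 3.1 A Two-Sided Result

**Theorem 1.** *Let $1\le m<n$, let $A$ have iid entries satisfying (2), and define $F$ by (4).*

*(a) With probability at least $1-2\exp(-cF^2q)$,*
$$c_0F\,\|v\|_2\le\|v\|_1+q^{-1/2}\|Av\|_2\qquad\text{for all }v\in\mathbb R^n,\tag{7}$$
*where $c,c_0>0$ depend only on $\kappa$.*

*(b) For every $\epsilon>0$ there is $C=C(\kappa,\epsilon)$ such that, with probability at least $1-\epsilon$,*
$$K(A)\le C(1+F^2).$$

The proof occupies Subsections 3.3–3.5.

**Corollary 1.** *Suppose that (7) holds, let $k\le c_0^2F^2/16$, and let $\Omega\subset\mathbb R^n$ be arbitrary. Then (1) holds at every $\bar x\in\Omega$ with $\|\bar x\|_0\le k$. Moreover, if $\hat x\in\Omega$ satisfies $\|A\hat x-b\|_2\le\delta$, then every minimizer $x^*$ of $\|x\|_1$ over $\{x\in\Omega:\|Ax-b\|_2\le\delta\}$ satisfies*
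$$\|x^*-\hat x\|_2\le\frac4{c_0F}\Big(\|\hat x-\hat x(k)\|_1+q^{-1/2}\delta\Big).$$

*Proof.* The first claim follows from (P1). For the second, let $v=x^*-\hat x$. Then $\|Av\|_2\le2\delta$. The inequality $\|x^*\|_1\le\|\hat x\|_1$ gives $\|v\|_1\le2\sqrt k\|v\|_2+2\|\hat x-\hat x(k)\|_1$. Substitute both bounds into (7). $\square$

Together, the two parts show that $1+K(A)$ is of order $1+F^2$ in probability.

**Remark 1.** For Gaussian entries and $m\ge q$, we have $F^2\asymp m/q$ (see Remark 2). Thus Theorem 1 recovers the sparsity bound of [20, Theorem 2], with failure probability $2e^{-cm}$.

The failure probability $e^{-c(n-m)}$ stated there cannot hold when $n\gg m\log m$ and $m\ge C\log n$. Indeed, by Lemma 2 below, the symmetric convex hull of columns $2,\dots,n$ contains a ball of constant radius with probability at least $1/2$. The first column falls in that ball with probability at least $e^{-Cm\log m}$, and then $K(A)=0$.

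### 3.2 Why Both $U$ and $V$ Are Needed

In the following examples $\xi$ is symmetric and $m$ is large. The variances lie in $[1,2]$, so normalizing them changes only constants.

*Example 1.* Let $|\xi|=\sqrt m$ with probability $1/m$, and $|\xi|=1$ otherwise. Suppose $2\le q\le\sqrt m$. Choose $t$ to be $q/\log q$ times the larger value of $|\xi|$. Then $\varphi(q/t)\asymp q/m$, and $U(t)\asymp V(t)\asymp\sqrt m\,(\log q)/q$. Hence
$$F^2\asymp m(\log q)^2/q^2.$$
For large $q$, this is below both the Gaussian order $m/q$ and the order $m^2/T^2\asymp m$ suggested by the row maxima.

*Example 2.* Let $|\xi|=m$ with probability $(\log m)/(4m^3)$, and $|\xi|=1$ otherwise. Let $n=jm^3$ with $j\in\{1,2\}$. Then $\theta=1$, and a row has no large entry with probability of order $m^{-j/4}$. For $q\le t\le m/2$ we find $U(t)\asymp m^{1-j/4}/t+1$ and $V(t)\asymp t/q$. Hence
$$F^2\asymp m^{1-j/4}/\log m.$$
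Doubling $n$ therefore costs a power of $m$. For this reason the proof of part (b) cannot discard a constant fraction of the columns.

### 3.3 Proof of Theorem 1(a)

Since $\|v\|_1\ge\|v\|_2$, we may assume that $F$ exceeds any given constant. By Lemma 1 we may then assume $\tau\ge6/\kappa$.

Let $X_i$ be the rows of $A-\mu\mathbf 1\mathbf 1^T$, and let $w_i=1/\max(\|X_i\|_\infty,\tau)$. Then $m\mathbf Ew_1=F$. Let $\gamma>0$ be a small constant. By Lemma 1 we can require $2\gamma F/\tau\le1/4$. Define

$$\Sigma=\{(v,\beta):\|v\|_2^2+\beta^2=1,\ \|v\|_1\le\gamma F\},\qquad \psi_i(v,\beta)=w_i\min(|\langle X_i,v\rangle+\beta|,1).$$

*Step 1: the mean.* Fix $(v,\beta)\in\Sigma$ and $x\ge\tau$, and condition on $\|X_1\|_\infty\le x$. The entries of $X_1$ remain iid, with second moment at most $1$. Since $\mathbf E[|\zeta|;|\zeta|>x]\le1/x$, their mean is at most $2/x$ in modulus. Their mean absolute deviation is at least $\kappa-3/x\ge\kappa/2$.

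Put $Z=\langle X_1,v\rangle+\beta$. By (P2), the conditional moments satisfy
$$\mathbf E|Z|\ge\max\{\kappa\|v\|_2/6,\ |\beta|-1/4\}\ge\kappa/12,\qquad \mathbf EZ^2\le3.$$
The Paley–Zygmund inequality gives $\mathbf E\min(|Z|,1)\ge c_1$, where $c_1$ does not depend on $\gamma$. Integrating over $x$ by (6), we obtain
$$m\,\mathbf E\psi_1(v,\beta)\ge c_1F.\tag{8}$$

*Step 2: the column sums.* Put $Z_j=\sum_i\varepsilon_iw_iX_{ij}$ and $h(x)=\cosh x-1$. We have $h(\lambda x)\le\lambda^2h(x)$ for $0\le\lambda\le1$, as well as $\tau w_1\le1$ and $|w_1X_{1j}|\le1$. Therefore
$$h(qw_1X_{1j}/2)\le\frac{\tau w_1}4\,h\big(q\min(|X_{1j}|,\theta)/\tau\big)+e^{q/2}\mathbf 1\{|X_{1j}|>\theta\}.$$
Given the other entries, $w_1$ is nonincreasing in $|X_{1j}|$, while the factor multiplying it is nondecreasing. The two are thus negatively correlated, and (4) gives
$$m\,\mathbf Eh(qw_1X_{1j}/2)\le\frac{\tau F\varphi(q/\tau)}4+e^{q/2}\sqrt{m/n}=\frac q4+\sqrt e\le2q .$$
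It follows that $\mathbf Ee^{\pm qZ_j/2}\le e^{2q}$. Using $x_+^2\le8e^{qx/2}$, we get for $\lambda\ge8$
$$\sum_j\mathbf E(|Z_j|-\lambda)_+^2\le16\,n\,e^{2q-q\lambda/2}\le16\,e^{4-\lambda/2}\,m^2/n.\tag{9}$$

*Step 3: the deviation.* Let $\Delta=\sup_\Sigma|\sum_i(\psi_i-\mathbf E\psi_i)|$. On $\Sigma$,
$$\Big|\sum_jZ_jv_j\Big|\le\lambda\gamma F+\Big(\sum_j(|Z_j|-\lambda)_+^2\Big)^{1/2}.$$
Also $m\mathbf Ew_1^2\le F/\tau$. Apply (P3) with $z_i=w_i(\langle X_i,v\rangle+\beta)$ and $h_i(z)=\min(|z|,w_i)$. Together with (9), it yields
$$\mathbf E\Delta\le4\Big(\lambda\gamma F+4e^{2-\lambda/4}m/\sqrt n+\sqrt{F/\tau}\Big).$$
By Lemma 1, $m/\sqrt n\le CF$ and $F/\tau\le C$. Choose $\lambda$ large, then $\gamma$ small, and take $F$ large. This makes $\mathbf E\Delta\le c_1F/8$.

Now apply (P4) with $R=1/\tau$, $s^2=F/\tau$ and $x=c_1F/4$. In view of (8), with probability at least $1-e^{-cF\tau}$,
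$$\sum_i\psi_i\ge c_1F/2\quad\text{on }\Sigma.\tag{10}$$
Chernoff's bound gives $\sum_iw_i\le2F$ with probability at least $1-e^{-F\tau/3}$. On this event, $\|w\|_2^2\le2F/\tau\le C/q$. Since $F\tau\ge cF^2q$, the two events hold together with the required probability.

*Step 4: conclusion.* Given $v\ne0$, put $\beta=\mu\sum_jv_j$, so that $(Av)_i=\langle X_i,v\rangle+\beta$. Scale $v$ so that $\|v\|_2^2+\beta^2=1$. Either $\|v\|_1>\gamma F$, or (10) gives $\|w\|_2\|Av\|_2\ge c_1F/2$. As $\|v\|_2\le1$, either alternative implies (7). $\square$

### 3.4 Lemmas for the Upper Bound

We will express a sum of $k$ columns through the other columns, using coefficients of $\ell_1$-norm $O((1+F)\sqrt k)$. The first lemma is a weak form of an inclusion in [10, 14]. It removes small Euclidean errors.

**Lemma 2.** *Let $B\in\mathbb R^{m\times N}$ have iid centered entries with $\mathbf EB_{11}^2\le1$ and $\mathbf E|B_{11}|\ge\kappa/2$. With probability at least $1-C\sqrt{m/N}$, every $z\in\mathbb R^m$ equals $Bx$ for some $x$ with $\|x\|_1\le12\|z\|_2/\kappa$.*

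*Proof.* Let $B_j$ denote the columns. For unit $u$, the average $N^{-1}\sum_j|\langle u,B_j\rangle|$ has mean at least $\kappa/6$ by (P2). By (P3), the expected supremum over $u$ of its deviation is at most $4\sqrt{m/N}$. Markov's inequality shows that, with the stated probability, $\max_j|\langle u,B_j\rangle|\ge\kappa/12$ for all unit $u$. By separation, $\mathrm{conv}(\pm B_j)$ then contains the ball of radius $\kappa/12$. $\square$

Next we assign a large entry to each row, using distinct columns.

**Lemma 3.** *Let $B\in\mathbb R^{m\times(N+m)}$ have iid symmetric entries of variance at most one. For $i=1,\dots,m$, let $j(i)$ be the first maximizer of $|B_{ij}|$ among the first $N$ indices outside $\{j(1),\dots,j(i-1)\}$. Then the numbers $t_i=|B_{i,j(i)}|$ are iid, each distributed as the maximum of $N$ copies of $|B_{11}|$. Given all $j(i)$ and $B_{i,j(i)}$, the other entries are independent and symmetric, with variances at most one.*

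*Proof.* The indices examined in row $i$ depend only on earlier rows, which proves the first claim. The conditioning imposes on each remaining entry separately either no restriction, or $|B_{ij}|<t_i$, or $|B_{ij}|\le t_i$. Such restrictions preserve independence and symmetry and do not increase second moments. $\square$

**Lemma 4.** *Let $D$ be a square matrix with a fixed nonzero diagonal and independent centered off-diagonal entries of variance at most one. Put $w_i=1/|D_{ii}|$, $W=\sum w_i$ and $\sigma^2=\sum w_i^2$. If $\sigma^2\le1/4$, then there is a matrix $M$, depending only on $D$, such that $M_{ii}=1/D_{ii}$ and*
$$\mathbf E\Big[\sum_{j\ne i}\frac{M_{ji}^2}{w_j}+\|DM-I\|_{\mathrm{Fro}}^2\Big]\le4\sigma^2W.\tag{11}$$

*Proof.* We use induction on the size, the case of size one being trivial. Fix $i$. Let $D'$ be $D$ without row and column $i$, and let $M'$ be the matrix supplied for $D'$. Let $u$ and $v^T$ be the off-diagonal parts of column $i$ and row $i$. Then $u$, $v$ and $D'$ are independent.

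Define column $i$ of $M$ to be $1/D_{ii}$ in position $i$ and $-M'u/D_{ii}$ elsewhere. Its contribution to the bracket in (11) is
$$w_i^2\Big[\sum_j\frac{(M'u)_j^2}{w_j}+\|(I-D'M')u\|_2^2+\langle v,M'u\rangle^2\Big].$$
Average over $u$ and use the induction hypothesis, adding the diagonal of $M'$. The first two terms then have total expectation at most $W+4\sigma^2W\le2W$. The third has expectation at most $\mathbf E\|M'u\|_2^2\le2W$, because $w_j\le1$. Summing $4w_i^2W$ over $i$ proves (11). $\square$

For the next two lemmas, let $f=\max(F,1)$ and let $q$ exceed a large absolute constant. We first choose the level above which a row maximum counts as large.

**Lemma 5.** *There are $\rho\ge16fq$ with $U(\rho)\le Cf$, and an integer $1\le l\le q/20$, such that $t=l\rho/q$ satisfies one of the following:*

*(I) $t=16f$;*

*(II) $\mathbf P(|\zeta|\ge t)\ge\max\{(mn)^{-1/2},\ e^{-2l}/(4ft)\}$.*

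*Proof.* Put $\rho_0=16fq$. If $\tau\le\rho_0$, then $U(\rho_0)\le F$, and (I) holds with $\rho=\rho_0$ and $l=1$.

Suppose $\tau>\rho_0$ and $\theta>\tau/20$. By (5), $\mathbf P(T<\theta)\le e^{-\sqrt{n/m}}\le m/n$. On the event $T\ge\theta$ we have $\max(T,\tau)\le20T$. By Lemma 1,
$$U(\rho_0)\le20F+m^2/(n\rho_0)\le Cf,$$
so the same choice gives (I).

In the remaining case, take $\rho=\tau$. Put $s=q/\tau<1/(16f)$ and $Z=s\min(|\zeta|,\theta)\le q/20$. By (4), $\varphi(s)\ge s/f$. The event $Z<1$ contributes at most $s^2\le s/(16f)$ to $\varphi(s)$. Hence
$$\sum_{l\ge1}e^{l+1}\mathbf P(Z\ge l)\ge s/(2f).$$
Since $\sum_{l\ge1}e^{1-l}<2$, some $l\ge1$ satisfies $\mathbf P(Z\ge l)\ge se^{-2l}/(4f)$. This forces $l\le q/20$ and $1<t=l/s\le\theta$. Now (II) follows from $s\ge1/t$ and (5). $\square$

With these $l$ and $t$, put
$$r=\lfloor q/(20l)\rfloor\ge\rho/(40t),\qquad n_1=\lfloor n/(12q)\rfloor.$$
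Let $\eta=(\zeta_1-\zeta_2)/2$. This variable is symmetric, with $\mathbf E\eta^2\le1$ and $\mathbf E|\eta|\ge\kappa/2$.

**Lemma 6.** *Let $Y\in\mathbb R^m$ have iid coordinates distributed as $\eta$. Suppose $d\in\mathbb R^m$ is supported on $r$ disjoint blocks $I$, each satisfying*
$$\|d_I\|_1\le t/4,\qquad\|d_I\|_2^2\le\kappa^2t/(600f).\tag{12}$$
*Then there is a function $\Phi\ge0$ with*
$$\mathbf E\Phi(Y)=1,\qquad\mathbf E[\Phi(Y)Y]=d,\qquad\mathbf E[\Phi(Y)^2\|Y\|_2^2]\le n_1.$$

*Proof.* We take $\Phi=\prod_I\Phi_I(Y_I)$, where $\Phi_I\ge0$, $\mathbf E\Phi_I=1$ and $\mathbf E[\Phi_IY_I]=d_I$. By independence, this gives the first two properties.

In case (I), consider the vectors $\mathbf E[\psi(Y_I)Y_I]$ with $\psi$ odd and $|\psi|\le1$. They form a convex set whose support function is $\mathbf E|\langle u,Y_I\rangle|\ge\kappa\|u\|_2/6$, by (P2). The set therefore contains $d_I$, since $\|d_I\|_2<\kappa/6$. Take $\Phi_I=1+\psi$ for a corresponding $\psi$. Then $\mathbf E[\Phi^2\|Y\|_2^2]\le4^rm$.

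In case (II), let $p=\mathbf P(\eta\ge t/4)$. If one of $|\zeta_1|,|\zeta_2|$ is at least $t$ and the other is at most $t/2$, then $|\eta|\ge t/4$. As $t\ge16$, this gives $p\ge\mathbf P(|\zeta|\ge t)/2$. Define
$$\lambda_i=\frac{|d_i|}{\mathbf E[\eta\mid\eta\ge t/4]},\qquad\Phi_I=1+\sum_{i\in I}\lambda_i\Big(\frac{\mathbf 1\{\mathrm{sign}(d_i)Y_i\ge t/4\}}p-1\Big).$$
By (12), $\sum_I\lambda_i\le1$, so $\Phi_I\ge0$. The required means follow from the symmetry of $\eta$. By (12) and (II),
$$\sum_{i\in I}\frac{\lambda_i^2}p\le\frac{16\|d_I\|_2^2}{t^2}\cdot8fte^{2l}\le e^{2l},\qquad\text{so}\qquad\mathbf E\Phi_I^2\le1+e^{2l}\le e^{3l}.$$
For $i\in I$, let $\Phi_I^{(i)}$ be $\Phi_I$ without its $i$-th summand. It is independent of $Y_i$, has the same second moment bound, and satisfies $\Phi_I\le\Phi_I^{(i)}+\lambda_i/p$. Hence $\mathbf E[\Phi_I^2Y_i^2]\le2e^{3l}+2\lambda_i^2/p^2$. Multiplying by the other blocks and summing over all coordinates gives
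$$\mathbf E[\Phi^2\|Y\|_2^2]\le2e^{3lr}(m+r/p),\qquad\text{where }1/p\le2\sqrt{mn}.$$

In both cases the bound is at most $qe^{3q/20}\sqrt{mn}=nq\,e^{1/2-7q/20}$. For large $q$ this is at most $n_1$. $\square$

### 3.5 Proof of Theorem 1(b)

In this proof constants may also depend on $\epsilon$. If $q$ is bounded by a constant, then $K(A)\le m\le Cm^2/n\le CF^2$ by Lemma 1. We therefore assume that $q$ is large.

Form the matrix $B$ with the $\lfloor n/2\rfloor$ columns $B_j=(A_{2j-1}-A_{2j})/2$. Its entries are iid copies of $\eta$. Reserve three disjoint groups $J_1,J_2,J_3$ of $n_1$ columns each. Call the remaining group $J_0$ and write $|J_0|=N+m$. For large $q$,
$$2N\ge n-1-6n_1-2m\ge n(1-1/q).$$

Fix an integer $1\le k\le m$. No constant below depends on $k$.

*Step 1: heavy and light rows.* Apply Lemma 3 to the columns in $J_0$. Put $w_i=1/\max(t_i,\rho)$ and $W=\sum_iw_i$.

For $x\ge\rho$, let $p=\mathbf P(|\zeta|>4x)\le1/q$. Then
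$$\mathbf P(|\eta|>x)\ge2p\,\mathbf P(|\zeta|\le2x)\ge2p(1-1/q).$$
Consequently,
$$\mathbf P(t_1\le x)\le e^{-np(1-2/q)},\qquad\mathbf P(T\le4x)=(1-p)^n\ge e^{-np(1+1/q)}.$$
Treating $np\le2q$ and $np>2q$ separately, we obtain
$$\mathbf P(t_1\le x)\le e^6\,\mathbf P(T\le4x)+m/n.$$
By (6) and Lemmas 1 and 5,
$$\mathbf EW\le4e^6U(4\rho)+m^2/(n\rho)\le Cf.$$
Hence $W\le Cf$ with probability at least $1-\epsilon$. We condition on indices $j(i)$ and entries $B_{i,j(i)}$ for which this holds.

Let $\mathcal H=\{i:t_i>\rho\}$ be the heavy rows, and let $\mathcal L$ be the remaining, light rows. Then
$$|\mathcal L|\le\rho W,\qquad\sum_{i\in\mathcal H}w_i^2\le W/\rho\le C/q\le1/4.$$
Since $r\ge\rho/(40t)$, we can split $\mathcal L$ into $r$ blocks, possibly empty, of size at most $g=\lceil Cft\rceil$.

*Step 2: the support.* Divide $J_1$ into $\lfloor n_1/k\rfloor\ge e^{q/2}$ disjoint sets of size $k$. Call such a set $S$ good if $y=\sum_{j\in S}B_j$ satisfies $\|y_I\|_2^2\le2gk$ on every block $I$.

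By Markov's inequality and independence of the blocks, each set is good with probability at least $2^{-r}\ge e^{-q/20}$. The sets are independent, so a good one exists with probability at least $1-\epsilon$. Let $S$ be the first. This choice uses only the light rows of $J_1$, on which we now condition. The coordinates of $y_{\mathcal H}$ remain independent and centered, have variances at most $k$, and are independent of the columns in $J_0$.

*Step 3: the heavy rows.* By Lemma 3, we can apply Lemma 4 to $D=(B_{i,j(i')})_{i,i'\in\mathcal H}$. Let $x=My_{\mathcal H}$, regarded as a vector of coefficients on the columns $j(i)$, $i\in\mathcal H$. By (11),
$$\mathbf E\sum_ix_i^2/w_i\le2kW,\qquad\mathbf E\|Dx-y_{\mathcal H}\|_2^2\le kW.$$
The light entries of these columns are independent of each other and of $x$. They are centered and have variances at most one. Thus
$$\mathbf E\|(Bx)_{\mathcal L}\|_2^2\le|\mathcal L|\,\mathbf E\|x\|_2^2\le\rho W\cdot2kW/\rho\le Cf^2k.$$
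The Cauchy–Schwarz inequality gives $\|x\|_1^2\le W\sum_ix_i^2/w_i$. Hence, with probability at least $1-3\epsilon$,
$$\|x\|_1,\quad\|(y-Bx)_{\mathcal H}\|_2,\quad\|(Bx)_{\mathcal L}\|_2\ \le\ Cf\sqrt k.$$
Let $z$ equal $y-Bx$ on $\mathcal L$ and zero on $\mathcal H$. Since $t\ge16f$, every block satisfies $\|z_I\|_2^2\le Cftk$. It follows that $\|z_I\|_1\le\sqrt g\,\|z_I\|_2\le Cft\sqrt k$.

*Step 4: the light rows.* For a large constant $\Lambda$, the vector $d=z/(\Lambda f\sqrt k)$ satisfies (12). It is independent of the columns in $J_2$. Condition on $d$, take $\Phi$ from Lemma 6, and set
$$x'_j=\Lambda f\sqrt k\;\Phi(B_j)/n_1,\qquad j\in J_2.$$
Then $Bx'$ is an average of $n_1$ iid vectors with mean $z$, and
$$\mathbf E\|x'\|_1=\Lambda f\sqrt k,\qquad\mathbf E\|Bx'-z\|_2^2\le\Lambda^2f^2k.$$
With probability at least $1-2\epsilon$, both $\|x'\|_1$ and $\|Bx'-z\|_2$ are at most $Cf\sqrt k$.

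*Step 5: conclusion.* We now have $\|y-Bx-Bx'\|_2\le Cf\sqrt k$. For large $q$, the event of Lemma 2 holds for $J_3$ with probability at least $1-\epsilon$. On that event, the remainder equals $Bx''$ for some $x''$ supported in $J_3$ with $\|x''\|_1\le Cf\sqrt k$.

Thus, with probability at least $1-8\epsilon$, the vector $u=\mathbf 1_S-x-x'-x''$ satisfies
$$Bu=0,\qquad\|u_S\|_1=k,\qquad\|u_{S^c}\|_1\le C_*f\sqrt k.$$
Take $k=\lceil C_*^2f^2\rceil$; if this exceeds $m$, the claim follows from $K(A)\le m$. The vector $(u_1,-u_1,u_2,-u_2,\dots)$, padded by zero when $n$ is odd, lies in $\mathcal N(A)$. At least half of its $\ell_1$-norm sits on $2k$ coordinates. By (P1), $K(A)<2k$. Replacing $\epsilon$ by $\epsilon/8$ completes the proof. $\square$

## 4 Uniform Recoverability

### 4.1 Results on Uniform Recoverability and Its Failure

Write $k_0=m/q$ for the Gaussian order.

**Theorem 2.** *Consider a sequence of dimensions and laws satisfying (2) with the same $\kappa$, such that $k_0\to\infty$. The following are equivalent.*

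*(i) There is $c>0$ such that $\mathbf P(K(A)\ge ck_0)\to1$.*

*(ii) There is $L\ge1$ such that all but finitely many members of the sequence satisfy*
$$\mathbf P\big(|\zeta|>Lu\sqrt{k_0}\big)\le\frac{e^{-u}}{k_0}+\frac Ln\qquad\text{for all }u\ge1.\tag{13}$$

**Remark 2.** The proof shows that (13) gives $F^2\ge c(\kappa,L)k_0$ whenever $k_0\ge1$. Every fixed subexponential law satisfies (13) with one $L$ for all such dimensions. This includes the normal, Bernoulli and uniform laws discussed in [20].

The next result gives a sharp threshold in a range where (13) fails.

**Theorem 3.** *Let $\xi$ be a fixed symmetric random variable of variance one, with $\mathbf P(|\xi|>t)\sim at^{-\alpha}$ as $t\to\infty$, where $a>0$ and $\alpha>2$. Put $b_n=(an)^{1/\alpha}$. If $n\to\infty$, $m/b_n\to\infty$ and $m\log n/b_n^2\to0$, then*
$$\frac{b_n^2}{m^2}\,K(A)\ \longrightarrow\ \frac2\pi\,\Gamma\Big(1+\frac1\alpha\Big)^2\qquad\text{in probability}.$$

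**Remark 3.** Theorem 3 covers normalized Student matrices with more than two degrees of freedom. Its proof shows that any one fixed signal with sparsity just above the threshold fails with probability tending to one. In this range, therefore, recovering one signal and recovering all signals have the same threshold to first order.

### 4.2 Proof of Theorem 2

By Theorem 1 and Corollary 1, (i) holds exactly when $F^2/k_0$ is eventually bounded away from zero.

Assume (13), and let constants depend on $L$. If $n/m\le4L^2$, Lemma 1 gives $F^2\ge cm$. Otherwise $L/n\le\frac12(mn)^{-1/2}$. For $u\ge1$ and $x=Lu\sqrt{k_0}<\theta$, the definition of $\theta$ and (13) then give $\mathbf P(|\zeta|>x)\le2e^{-u}/k_0$.

Take $s=1/(2L\sqrt{k_0})$ and $t=q/s$. Splitting the integral at $x=L\sqrt{k_0}$, we find
$$\varphi(s)=\int_0^\theta s\sinh(sx)\,\mathbf P(|\zeta|>x)\,dx\le s^2+\frac1{2k_0}\int_1^\infty e^{-u/2}du\le\frac1{k_0}.$$
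Thus $V(t)\ge\sqrt{k_0}/(2L)$. Taking $u=2q$ in (13) gives $\mathbf P(|\zeta|>t)\le2L/n\le1/2$. Hence $\mathbf P(T\le t)\ge e^{-4L}$ and $U(t)\ge e^{-4L}\sqrt{k_0}/(2L)$. Therefore $F^2\ge ck_0$.

Conversely, assume $F^2\ge c_2k_0$, and let constants depend on $c_2$. By Lemma 1 and (4),
$$F\tau\ge cm,\qquad\tau\le Cq\sqrt{k_0},\qquad\varphi(q/\tau)=q/(F\tau)\le C/k_0.$$
Put $x_0=2m/F\le Cq\sqrt{k_0}$. Since $F\le m\mathbf P(T\le x_0)/\tau+F/2$, we have $\mathbf P(T\le x_0)\ge c$. Thus $\mathbf P(|\zeta|>x_0)\le C/n$. For large $L$, this proves (13) when $u\ge q/2$.

Now let $1\le u\le q/2$ and $x=Lu\sqrt{k_0}$. If $x\ge\theta$, then
$$\mathbf P(|\zeta|>x)\le(mn)^{-1/2}=e^{(1-q)/2}/m\le e^{-u}/k_0.$$
If $x<\theta$, Markov's inequality gives, for large $L$,
$$\mathbf P(|\zeta|>x)\le\frac{\varphi(q/\tau)}{\cosh(qx/\tau)-1}\le\frac{C/k_0}{\cosh(Lu/C)-1}\le\frac{e^{-u}}{k_0}.\qquad\square$$

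### 4.3 Proof of Theorem 3

Put
$$F_0=\Gamma(1+1/\alpha)\,m/b_n,\qquad k_*=(2/\pi)F_0^2,\qquad \ell_n=2(\log n)^{1/\alpha}.$$
The hypotheses give $k_*\to\infty$, $k_*=o(m)$ and $m=o(n^{2/\alpha})$. Fix $\delta\in(0,1)$.

*Row maxima.* Let $t_1,\dots,t_m$ be independent maxima of $(1-o(1))n$ copies of $|\xi|$, and put $w_i=1/t_i$. Then $\mathbf P(t_1\le b_n/x)\to e^{-x^\alpha}$ for each $x>0$. For large $n$, this probability is at most $e^{-x^\alpha/2}$ throughout $0<x\le\ell_n$. In particular, it is at most $n^{-2}$ at $x=\ell_n$.

The variables $\min(b_nw_i,\ell_n)$ therefore have bounded second moments, and their means tend to $\int_0^\infty e^{-x^\alpha}dx=\Gamma(1+1/\alpha)$. By the union bound and the Chebyshev and Markov inequalities, with probability tending to one,
$$\max_iw_i\le\frac{\ell_n}{b_n},\qquad W=\sum_iw_i=(1+o(1))F_0,\qquad\sigma^2=\sum_iw_i^2=o\Big(\frac1{\log n}\Big).\tag{14}$$
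All the $o(\cdot)$ estimates below are understood in probability.

*Upper bound.* Fix a set $S$ of size $k=\lceil(1+\delta)k_*\rceil$, and put $y=A\mathbf 1_S$. Apply Lemma 3 to the other columns, and then Lemma 4 to all $m$ rows. Write $x=My$ as $x_i=y_i/D_{ii}+\tilde x_i$. Since $y$ is independent of $D$, (11) and the Cauchy–Schwarz inequality give
$$\mathbf E\|\tilde x\|_1^2\le4\sigma^2W^2k,\qquad\mathbf E\|Dx-y\|_2^2\le4\sigma^2Wk,$$
conditionally on the selected entries. Both norms are thus $o(F_0\sqrt k)$. By Lemma 2, the error $Dx-y$ can be removed with columns outside $S$ at an $\ell_1$-cost of $o(F_0\sqrt k)$.

The sum $\sum_iw_i|y_i|$ has conditional mean $W\mathbf E|y_1|$ and variance at most $\sigma^2k$. The central limit theorem and uniform integrability give $\mathbf E|y_1|\sim\sqrt{2k/\pi}$. We obtain a null vector $v$ with $v_S=\mathbf 1$ and
$$\|v_{S^c}\|_1\le(1+o(1))F_0\sqrt{2k/\pi}<k.$$
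Hence $K(A)<k$. By symmetry, the same argument works for any fixed signs on $S$.

*Lower bound.* Let $k=\lfloor(1-\delta)k_*\rfloor$ and $w_i=1/\max_j|A_{ij}|$. Call an entry large if its modulus exceeds $R=b_n/(\log n)^2$.

Form $Y$ by replacing each large entry of $A$ with a fresh copy of $\xi$ conditioned on $|\xi|\le R$. Then $Y$ has iid entries and is independent of the positions and values of the large entries. We condition on these positions and values. On the event (14) they determine the $w_i$, and $R\max_iw_i=o(1/\log n)$.

Call a row crowded if one of its large entries shares a column with another large entry. An entry is large with probability $O((\log n)^{2\alpha}/n)$. The expected number of crowded rows is therefore $O(m^2(\log n)^{4\alpha}/n)$. By (14), their total weight $\sum w_i$ is $o(F_0)$.

Fix $L>0$ and let $h(z)=\min(|z|,L)$. By (P3), (P5) and (14),
$$\mathbf E\sup_{\|v\|_1\le2\sqrt k}\Big|\sum_iw_ih((Yv)_i)-W\,\mathbf Eh((Yv)_1)\Big|\le C\sqrt k\Big(\sigma\sqrt{\log n}+R\max_iw_i\log n\Big)=o(F_0).\tag{15}$$

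Suppose that $K(A)<k$. By (P1), there are a unit vector $v\in\mathcal N(A)$ and a set $S$ of size $k$ with $\|v_{S^c}\|_1\le\|v_S\|_1\le\sqrt k$. At most $k$ uncrowded rows have a large entry in $S$. Their total weight is at most $k\ell_n/b_n=o(F_0)$.

For every other uncrowded row $i$, let $E_i$ be the set of positions of its large entries. These sets are disjoint subsets of $S^c$, and $(Av)_i=0$ gives
$$w_i|(Yv)_i|\le(1+Rw_i)\|v_{E_i}\|_1.$$
Summing, and using $h\le L$ on the excluded rows, we obtain
$$\sum_iw_ih((Yv)_i)\le\|v_S\|_1+o(F_0).$$
Put $s=\|v_S\|_1/F_0\le1$. Let $Y'$ be an independent copy of a row of $Y$. Since $h(z)\ge|z|-z^2/(4L)$, the last estimate and (15) imply
$$\mathbf E_{Y'}|\langle Y',v\rangle|\le s+\frac1{4L}+o(1).\tag{16}$$

We bound the left side from below in two ways. By (P2), it is at least $\kappa/6$ for large $n$. It is also a convex function of $v$, invariant under sign changes and permutations. Averaging first over signs outside $S$, and then over permutations of $|v_S|$, shows that it is at least
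$$\frac{\|v_S\|_1}k\,\mathbf E|Y'_1+\dots+Y'_k|=(1+o(1))\,sF_0\sqrt{\frac2{\pi k}}\ge\Big(1+\frac\delta2\Big)s-o(1).$$
Here we used the central limit theorem for $\xi$ and the fact that $\mathbf E(A_{11}-Y_{11})^2\to0$.

For all $s\ge0$,
$$\max\{\kappa/6,\ (1+\delta/2)s\}\ge s+\kappa\delta/24.$$
This contradicts (16) when $L=12/(\kappa\delta)$. All error terms are uniform in $v$ and $S$, so $K(A)\ge k$ with probability tending to one. $\square$

## 5 Conclusions

For iid entries of finite variance, the order of recoverable sparsity is set by the crossing of two explicit curves. One records the distribution of the largest entry in a row, and the other records the exponential moments of the clipped entries. The mean plays no role, as Zhang anticipated. Uniform recoverability, at the level of orders, holds exactly under the tail condition (13).

Our results do not cover infinite variance or very sparse matrices, for which $\kappa\to0$. The constant in Theorem 1(b) depends on the confidence level, and we obtain an exact constant only in the setting of Theorem 3. Finding that constant in the crossover range $m\log n\asymp n^{2/\alpha}$ is a natural next problem.
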